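# Density and heat capacity along isentropes given the speed of sound and an initial isobar: uniqueness and attainable accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to obtain the density and heat capacity of a compressed liquid is to integrate the thermodynamic equations from an initial isobar, using a fit of the measured speed of sound. In this paper, it is proved that any two classical solutions with the same data coincide on the isentropes that issue from the initial isobar and stay inside the measured range. Neither analyticity nor a monotonic dependence of the speed of sound on temperature is assumed. The proof rests on a unique continuation theorem for real solutions of $|u_{xx}|\le K(|u_t|+|u_x|+|u|)$, which is false for complex solutions. Next, an analytic fluid is considered, with each input sampled at $N$ grid points in Gaussian noise. The polynomials of largest Bayesian evidence give an error of at most $N^{-1/2}\exp[C(\ln N)^\gamma]$, where $\gamma=1/2$ on inner isentropes and $\gamma=2/3$ on those issuing from an end of the isobar. If the temperature derivative of the speed of sound does not vanish on the isentrope, no estimator improves either exponent.

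## 1. Introduction

Speed-of-sound measurements are converted into densities and heat capacities by solving a pair of nonlinear partial differential equations [1, 2]. Mana, Giuliano Albo, and Lago [3] report that the numerical solutions often diverge at the ends of the temperature range and that, when the data are replaced by polynomials, the result depends on the degree. Following Gull [4], they choose the degree by its Bayesian evidence. This leaves two questions open. Do the data determine the solution at all? And is the most probable polynomial a good input for the integration?

The propagation of errors has been studied for gases in [5] and, to first order, for water in [6]. We know of no general uniqueness theorem, nor of a limit to the attainable accuracy. The problem is a heat equation solved sideways, with a coefficient that has the sign of the temperature derivative of the speed of sound. This sign can change, as it does in water near 347 K. The classical uniqueness theorems for parabolic equations need a fixed sign [7, 8], and those for degenerate operators prescribe the form of the degeneracy [9]. With a smooth complex coefficient, uniqueness fails by Cohen's example [10, section 8.9].

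We prove that uniqueness holds for every bounded real coefficient (theorem 1). To our knowledge, this is new even for smooth coefficients. It settles the first question on the isentropes issuing from the initial isobar (theorem 2). The proof combines Fomin's identity for planar random walks [11] with the idea, familiar from the work of Landis [12], that many sign changes force narrow regions of constant sign. For analytic fluids, we then bound the error due to the polynomials selected as in [3]. The bound is optimal, up to a constant in the exponent, when the coefficient does not vanish (theorem 3).

## 2. Problem statement

Let $\Omega=[p_0,p_1]\times[T_-,T_+]$, with $T_->0$, be the measured range of pressure and temperature. We denote the density by $\rho$, the specific volume by $v=1/\rho$, the isobaric heat capacity by $c$, and the speed of sound by $w$. Variables written as subscripts indicate derivatives. The equations considered in [3] are

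$$
\rho_p=\frac{T\rho_T^2}{c\rho^2}+\frac1{w^2},\qquad \frac{\partial c}{\partial p}=-Tv_{TT}. \tag{1}
$$

A *fluid* is a positive solution of (1) on $\Omega$, with $\rho\in C^2$ and $c,w\in C^1$. Its *data* are $w$, $\rho_0=\rho(p_0,\cdot)$, and $c_0=c(p_0,\cdot)$. The problem is to find $\rho$ and $c$, given the data or a noisy sample of them.

By the second equation, the forms

$$
ds=(c/T)\,dT-v_T\,dp,\qquad dh=T\,ds+v\,dp
$$

are closed, and define the entropy $s$ and the enthalpy $h$. Since $s_T>0$, we can take $p$ and $s$ as coordinates. Then $T=h_s$, $v=h_p$, and $c=h_s/h_{ss}$. The derivative of $v$ along an isentrope is $v_p+Tv_T^2/c$. Hence, the first equation becomes

$$
h_{pp}=F(p,h_p,h_s),\qquad F(p,v,T)=-v^2/w(p,T)^2. \tag{2}
$$

Conversely, a smooth solution of (2) with $h_p,h_s,h_{ss}>0$ gives a solution of (1). The initial values of $h$ and $h_p$ follow from

$$
dT/ds=T/c_0(T),\qquad h_s(p_0,s)=T(s),\qquad h_p(p_0,s)=1/\rho_0(T(s)), \tag{3}
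$$

up to the additive constants in $s$ and $h$.

The difference $u$ of two solutions of (2) satisfies an equation $u_{pp}=au_s+bu_p$. Here $a$ is an average of $F_T=2v^2w_T/w^3$, and we make no assumption on its sign or its zeros.

In what follows, $C$ and $\kappa$ denote large and small positive constants, whose values may change from line to line.

## 3. Unique continuation

**Theorem 1.** *Let $u$ be a real $C^2$ function on $[0,X]\times J$, where $J$ is a nondegenerate interval, and let*

$$
|u_{xx}|\le K\,(|u_t|+|u_x|+|u|)
$$

*for a constant $K$. If $u=u_x=0$ for $x=0$, then $u$ vanishes identically.*

The proof occupies this section. We write

$$
u_{xx}+au_t+bu_x-\nu u=0, \tag{4}
$$

where $a$, $b$, and $\nu$ are real functions bounded by $K$. It suffices to show that $u=0$ for $x\le r$, with $r>0$ depending only on $K$, because this step can be repeated.

Suppose that $u(x_1,t_1)\ne0$, with $0<x_1\le r$ and $t_1$ interior to $J$. We shift $t_1$ to zero and take $x_1$ as the unit of $x$. If $r$ is small, the new coefficients are bounded by $1/10$. Dividing $u$ by $\cos(x/2)$ replaces $b$ by $b-\tan(x/2)$ and $\nu$ by $\nu+1/4+(b/2)\tan(x/2)$. We may therefore assume

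$$
|a|\le1,\qquad |b|\le1,\qquad 0\le\nu\le1 .
$$

We call $x$ the height and draw $t$ from left to right. After multiplying $u$ by a constant, we have $u\ge2$ on the top of the rectangle $Q=[0,1]\times[-2\tau,2\tau]$, for some rational $\tau\in(0,1)$.

The plan is to add to $u$ a bounded solution that changes sign many times on the bottom. The sum is positive on the top, so its negative regions must extend to the sides. We shall show that there is not enough room for them.

### 3.1. Random walk

Consider the points of $\varepsilon\mathbb Z\times\varepsilon^2\mathbb Z$ in $Q$. We let $\varepsilon\to0$ along the reciprocals of the factorials, so that any given rational coordinate eventually belongs to the lattice. All other parameters are fixed before this limit is taken.

The walk *stops* on the top and on the two sides. From any other point, it

- moves one step up or down, with probabilities $(2\pm\varepsilon b)/8$;
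- moves one step sideways, in the direction of the sign of $a$, with probability $|a|/4$;
- dies, with probability $\varepsilon^2\nu/4$;
- otherwise stays where it is.

A downward step from the bottom is replaced by a stay. For small $\varepsilon$, the following facts hold for every starting point.

**(A)** Let $0<\delta\le1$ and $R>0$. With probability at least $\pi_R=\exp[-C_0(1+R^2)]$, where $C_0$ is absolute, the walk gains height $R\delta$ or stops, without dying, in fewer than $\delta^2/\varepsilon^2$ steps. Meanwhile, $t$ changes by less than $\delta^2$. The same holds for a loss of height, if reaching the bottom counts as such a loss.

**(B)** Let $\eta\in(0,1]$ be rational. The probability of losing height $\eta$ before gaining height $\eta$ is at most $3/4$. So is the probability of gaining $\eta$ before losing $\eta$ or reaching the bottom.

To see this, note that a vertical step is attempted with probability exactly $1/2$. We can thus couple the walk monotonically with one having independent steps, $\nu=1$, and $b=-1$ (or $b=1$ for the opposite direction). Over the time in (A), the latter survives with limiting probability $e^{-\delta^2/4}$. Given survival, its displacement is asymptotically normal, with mean $\mp\delta^2/4$ and variance $\delta^2/2$. This proves (A). For (B), we ignore deaths, and the gambler's ruin formula gives the limiting bound $e^\eta/(1+e^\eta)<3/4$.

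A lattice function is called *harmonic* if it equals the expectation of its value at the stopping point, with zero assigned to death. Let $u_\varepsilon$ be the harmonic function equal to $u$ on the top and sides.

By (4) and Taylor's formula, the expected change of $u$ in one step is $o(\varepsilon^2)$, uniformly. This is also true on the bottom, where $u$, $u_x$, $u_t$, and $u_{xx}$ all vanish. By (A), with $R=\delta=1$, the expected number of steps is $O(\varepsilon^{-2})$. Therefore,

$$
\max|u_\varepsilon-u|\to0 . \tag{5}
$$

### 3.2. Oscillating solutions

We use Fomin's identity [11, theorem 6.1]. In a weighted directed graph, let $W(z,z')$ be the total weight of the walks from $z$ to $z'$. Then

$$
\det\big(W(z_i,z'_j)\big)=\sum_\sigma \operatorname{sgn}\sigma\ \sum \prod_i \operatorname{weight}(\omega_i). \tag{6}
$$

The outer sum is over permutations. The inner sum is over the families of walks $\omega_i$ from $z_i$ to $z'_{\sigma(i)}$ such that, for $i<j$, the walk $\omega_j$ has no vertex in common with the loop erasure of $\omega_i$. We take the transition probabilities as weights, so all the sums converge.

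We also use, here and below, the fact that two paths in a rectangle meet if their ends alternate along its boundary.

**Lemma 1.** *There is $C_1$, depending only on $\tau$, with the following property. For every $m\ge1$ and small $\varepsilon$, there are a harmonic function $V$, with $|V|\le1$, and $m$ bottom points, with $|t|<\tau$, at which $V$ takes the values $-e^{-C_1m},+e^{-C_1m},\dots$ alternately from left to right.*

*Proof.* Divide the strip $|t|<\tau$ into $2m$ equal open vertical corridors. Let $z_i$ be the bottom midpoint of the $i$-th corridor, and let $H_{ij}$ be the probability that the walk from $z_i$ stops on the top of the $j$-th one. By (A), with $\delta^2=\tau/(2m)$ and $R=1/\delta$, the walk from $z_i$ reaches the top inside its own corridor with probability at least $e^{-Cm}$.

By linearity in the columns, $\det H$ is a sum of determinants (6), with one point $z'_j$ on the top of each corridor. In (6), the loop erasures are pairwise disjoint, so only the identity permutation contributes. Every family of walks confined to their own corridors is counted. Hence,

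$$
\det H\ge e^{-2Cm^2}.
$$

The singular values $\sigma_1\ge\dots\ge\sigma_{2m}$ of $H$ are at most $\sqrt{2m}$. Since $\det H\le\sigma_1^m\sigma_m^m$, we obtain $\sigma_m\ge e^{-2Cm}/\sqrt{2m}$. There is thus an $m$-dimensional subspace $Y\subset\mathbb R^{2m}$ in which every vector is $y=Hg$, with $|g|\le|y|/\sigma_m$.

In a $2m\times m$ matrix whose columns span $Y$, choose the $m$ rows giving the minor of largest modulus. By Cramer's rule, any values $\pm1$ in these coordinates extend to a vector $y\in Y$ whose coordinates are bounded by $m$. Choose alternating values. Then $|g|\le2m^2e^{2Cm}\le e^{C_1m}$. Let $V$ have the boundary value $e^{-C_1m}g_j$ on the top of the $j$-th corridor, and zero elsewhere. ∎

### 3.3. Narrow channels

**Lemma 2.** *Fix an integer $M\ge1$. Let $n$ be large, and then $\varepsilon$ small. Let $\Gamma_0,\dots,\Gamma_n$ be disjoint simple lattice paths in $Q$ that join bottom points with $|t|<\tau$, numbered from right to left, to the right side. Let $\zeta_k$ be a bottom point between the origins of $\Gamma_{k-1}$ and $\Gamma_k$. Then, for some $k$, the walk from $\zeta_k$ reaches the right side without touching $\Gamma_{k-1}\cup\Gamma_k$ with probability at most $(3/4)^{Mn/2}$.*

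*Proof.* Call such a walk *successful*. Divide $\tau\le t\le2\tau$ into $Mn$ equal windows. Divide each window by lines $t_0<\dots<t_n$, with spacing $\delta^2=\tau/(Mn^2)$.

*Geometry of a window.* Let $\gamma_k$ be the arc of $\Gamma_k$ that ends at its first arrival at $t_n$ and begins at its last previous visit to $t_0$. Let $\gamma_k^j$ be the part of $\gamma_k$ up to its first arrival at $t_j$. Denote the final, greatest, and least heights of $\gamma_k^j$ by $y_k^j$, $U_k^j$, and $L_k^j$.

By planarity, the first arrivals at $t_n$ are ordered upwards with $k$. Hence, so are the disjoint arcs $\gamma_k$ and their origins. For $j\ge1$, the arcs $\gamma_k^j$ cross the strip $t_0\le t\le t_j$ in the same order. Therefore, $y_k^j$, $U_k^j$, and $L_k^j$ are nondecreasing in $k$.

The same construction, applied to a successful walk from $\zeta_k$, gives arcs lying between $\gamma_{k-1}^j$ and $\gamma_k^j$. Their three heights lie between the corresponding heights of these two arcs.

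For $1\le k\le n$, set

$$
d_k^j=(y_k^j-y_{k-1}^j)+(U_k^j-U_{k-1}^j)+(L_k^j-L_{k-1}^j)
$$

and, for $1\le j\le n-1$,

$$
e_k^j=d_k^0+d_k^j+(U_k^{j+1}-U_k^j)+(L_{k-1}^j-L_{k-1}^{j+1}).
$$

All the differences are nonnegative and telescope in $k$ or in $j$. Thus $\sum_{k,j}e_k^j\le8n$. At least half of the indices $k$ satisfy $\sum_je_k^j\le16$; we call them *good* for this window. For a good $k$, at least $n/2-1$ indices $j$ satisfy $e_k^j\le\eta$, where $\eta=32/n$; we call them *tight*.

*Traps.* Fix $k$. A trap with factor $\vartheta$ is a set $S$ contained in an open vertical strip $O$ of a window, with two properties:

- every successful walk visits $S$;
- from each point of $S$, the probability of leaving $O$ without touching $\Gamma_{k-1}\cup\Gamma_k$ is at most $\vartheta$.

We show that every window for which $k$ is good contains traps whose factors have a product of at most $3/4$. There are two cases.

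*First case: every tight $j$ satisfies $U_k^j-y_k^j\le3\eta$ or $y_{k-1}^j-L_{k-1}^j\le3\eta$.* For each tight $j$, let $O$ be the strip $t_{j-1}<t<t_{j+1}$. Let $S$ consist of the points on the line $t_j$ that have height in $[y_{k-1}^j,y_k^j]$ and lie between $\gamma_{k-1}^{j+1}$ and $\gamma_k^{j+1}$. A successful walk visits $S$ at the end of its own $j$-th arc.

The first inequality and tightness give $U_k^{j+1}-y_{k-1}^j\le4\eta$. A walk from $S$ that gains height $4\eta$, or reaches the top, while inside $O$ has therefore touched $\gamma_k^{j+1}$. The second inequality gives $y_k^j-L_{k-1}^{j+1}\le4\eta$, and the same argument applies downwards.

By (A), we have a trap with factor $1-\pi_R$, where

$$
R=4\eta/\delta=128\sqrt{M/\tau}
$$

is independent of $n$. The product of the factors is at most $(1-\pi_R)^{n/2-1}$, which is less than $3/4$ for large $n$.

*Second case: some tight $j$ violates both inequalities.* Then $U_k^j-L_{k-1}^j>6\eta$, while $y_k^0-y_{k-1}^0\le\eta$. Hence, $U_k^j-y_k^0>2\eta$ or $y_{k-1}^0-L_{k-1}^j>2\eta$. Suppose the former, so that

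$$
\max(y_k^0,y_k^j)<U_k^j-2\eta . \tag{7}
$$

Let $O$ be the strip $t_0<t<t_j$. Let $S$ consist of the points between $\gamma_{k-1}^j$ and $\gamma_k^j$ that have height at least $U_k^j-\eta$. By (7), $S\subset O$. A successful walk visits $S$, because its $j$-th arc rises at least to $U_{k-1}^j\ge U_k^j-\eta$.

To leave $O$ untouched, a walk from $S$ must pass between the ends of the two arcs. By (7), it must lose height $\eta$. It must do so before gaining height $\eta$, which would make it touch $\gamma_k^j$. By (B), this is a trap with factor $3/4$. The other alternative is treated by exchanging up and down.

*Product of the factors.* Some $k$ is good for at least $Mn/2$ windows. Among the traps constructed for it, no set $S$ meets the strip of another trap. Apply the strong Markov property at the first visit to any of these sets and at the subsequent exit from its strip; no other set is visited in between. By induction on the number of traps, the probability of success is at most the product of all the factors. This product is at most $(3/4)^{Mn/2}$. ∎

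### 3.4. Sign changes

We can now complete the proof of theorem 1. Fix $M>30C_1$, take $n$ large, and apply lemma 1 with $m=4n+1$. The harmonic function $\Phi=u_\varepsilon+V$ is at least one on the top and is bounded by $\Lambda=1+\max_Q|u|$. Since $u=0$ on the bottom, (5) shows that, for small $\varepsilon$, it has signs $-,+,\dots,-$ at the $m$ points, with $|\Phi|\ge\frac12e^{-C_1m}$.

The values of $\Phi$ along the walk form a martingale. Starting from one of the $m$ points, optional stopping gives

$$
\tfrac12e^{-C_1m}\le\Lambda\ \mathrm{Prob}(\text{the walk stops and }\Phi\text{ keeps its strict sign throughout}). \tag{8}
$$

In particular, each point is joined to the top or to a side by a simple path on which $\Phi$ has constant sign. Paths of opposite signs are disjoint. Two paths of the same sign are separated by one of the opposite sign, so they are disjoint too.

The middle path is negative and cannot end on the top. Reflecting $t$ if necessary, we suppose that it ends on the right side. By planarity, so do all the paths starting to its right. We thus have $n+1$ negative paths $\Gamma_0,\dots,\Gamma_n$, with positive points $\zeta_1,\dots,\zeta_n$ between their origins.

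A walk from $\zeta_k$ counted in (8) avoids these paths and can stop only on the right side. Lemma 2 gives

$$
\tfrac12e^{-C_1(4n+1)}\le\Lambda\,(3/4)^{Mn/2}.
$$

Since $15\ln(4/3)>4$, this is false for large $n$. Theorem 1 is proved. ∎

## 4. Density and heat capacity

An *arc* is a segment of an isentrope that starts on the initial isobar and is contained in $\Omega$. It is *inner* if it does not meet the isotherms $T=T_\pm$.

**Theorem 2.** *Two fluids with the same data have the same inner arcs. Their densities and heat capacities coincide on the closure of the union of these arcs.*

*Proof.* By (3), we can normalise the two enthalpies $h^{(1)}$ and $h^{(2)}$ so that they agree, with their first derivatives, at $p=p_0$. Take an inner arc of the first fluid, ending at pressure $p_*$. There is a compact interval $J$ around its entropy such that $h^{(1)}$ is defined on $[p_0,p_*]\times J$, with temperatures strictly between $T_-$ and $T_+$.

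Let $\bar p\le p_*$ be the largest pressure up to which $h^{(2)}$ is defined on this rectangle and agrees with $h^{(1)}$, first derivatives included. It exists by continuity. If $\bar p<p_*$, the states at $\bar p$ lie off the extreme isotherms, so $h^{(2)}$ is defined slightly further. Since $F$ is locally Lipschitz, $u=h^{(2)}-h^{(1)}$ satisfies $|u_{pp}|\le K(|u_s|+|u_p|)$ there. By theorem 1, it vanishes beyond $\bar p$, a contradiction.

Thus, the enthalpies agree near the arc, and so do $T$, $\rho$, and $c$. Exchanging the fluids and passing to the closure completes the proof. ∎

The proof needs the solutions only near the arc considered.

The region in theorem 2 cannot be enlarged in general. Consider a fluid that is smooth near $\Omega$, has $v_T>0$, and has $w$ independent of $T$. The region is then $s\ge s(p_0,T_-)$, which omits the cold, high-pressure corner of $\Omega$. Add to $h$ a small smooth function of $s$ supported in $s<s(p_0,T_-)$. This preserves (2) and the data, but can change $c$ at any chosen state of that corner.

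## 5. Model selection

We now suppose that the fluid is real analytic near $\Omega$. Each of $w$, $\rho_0$, and $c_0$ is measured at the $N$ points of a uniform grid, which is $\sqrt N\times\sqrt N$ in the case of $w$. The errors are independent and Gaussian, with zero mean and a fixed, unknown, positive variance for each function.

Each sample $\mathbf y$, with no offset subtracted, is fitted by least squares with polynomials of total degree $q\le N^{1/5}$. Let $l$ be the number of coefficients, $\hat{\mathbf y}$ the fitted vector, $A_q=|\hat{\mathbf y}|^2$, and $E_q=|\mathbf y-\hat{\mathbf y}|^2$. After integration over the coefficients, the evidence of [3] is

$$
Z_q\propto\iint_{0<\sigma<\beta}\frac{1}{\sigma^{N-l+1}\beta^{l+1}}\exp\Big(-\frac{E_q}{2\sigma^2}-\frac{A_q}{2\beta^2}\Big)\,d\beta\,d\sigma . \tag{9}
$$

The three fits of largest evidence are used as the data of (1), and the solution is denoted by $\hat\rho,\hat c$.

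Fix an arc from $(p_0,T_0)$ to $(p_*,T_*)$, with $p_*>p_0$. From now on, the constants may depend on the fluid, the arc, and the variances.

**Theorem 3.** *Under these assumptions, the following hold.*

*(i) With probability tending to one, the solution $\hat\rho,\hat c$ exists near the arc and, at $(p_*,T_*)$,*

$$
|\hat\rho-\rho|+|\hat c-c|\le N^{-1/2}\exp[C(\ln N)^\gamma]. \tag{10}
$$

*One can take $\gamma=2/3$ for every arc and $\gamma=1/2$ for an inner arc.*

*(ii) Suppose that $w_T\ne0$ on the arc. Let $\gamma=2/3$ if $T_0=T_\pm$, and $\gamma=1/2$ otherwise. There are initial densities $\rho_0^N$, converging to $\rho_0$ uniformly on a fixed complex neighbourhood of $[T_-,T_+]$, for which (1) with data $(w,\rho_0^N,c_0)$ has a solution near the arc. For large $N$, every estimator of $c(p_*,T_*)$ errs by at least*

$$
N^{-1/2}\exp[\kappa(\ln N)^\gamma],
$$

*with probability at least $1/4$, for the original solution or for this one.*

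### 5.1. Evidence calculation

**Lemma 3.** *Let $f$ be one of the three measured functions and $\hat f$ its selected fit. With probability tending to one, for all small $\delta>0$,*

$$
|\hat f-f|\le N^{-1/2}(\ln N)^C\exp(C\delta^{1/2}\ln N) \tag{11}
$$

*for $p\in[p_0,p_1]$ and complex $T$ within $\delta$ of $[T_-,T_+]$. Within $\delta$ of a fixed compact subset of $(T_-,T_+)$, one can replace $\delta^{1/2}$ by $\delta$.*

*Proof.* Taking $A_q/\beta^2$ and $E_q/\sigma^2$ as variables in (9), we find

$$
Z_q\propto\frac{\Gamma(l/2)\,\Gamma((N-l)/2)}{A_q^{l/2}E_q^{(N-l)/2}}\ \mathrm{Prob}\Big(\frac{\chi^2_l}{\chi^2_{N-l}}<\frac{A_q}{E_q}\Big), \tag{12}
$$

where the two chi-squared variables are independent.

Write $\mathbf y=\mathbf f+\mathbf e$, let $\Pi_q$ be the least-squares projection, and set $D_q=|\mathbf f-\Pi_q\mathbf f|$. By Gaussian tail bounds, with probability tending to one and for all $q$,

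$$
|\Pi_q\mathbf e|^2\le C(l+\ln N),\qquad |\mathbf e\cdot(\mathbf f-\Pi_q\mathbf f)|\le CD_q\sqrt{\ln N}.
$$

Moreover, $A_q$, $E_q$, and $|\mathbf e|^2$ lie between $\kappa N$ and $CN$; for $A_q$, this uses $f>0$. Since

$$
E_q-|\mathbf e|^2=D_q^2+2\mathbf e\cdot(\mathbf f-\Pi_q\mathbf f)-|\Pi_q\mathbf e|^2,
$$

it follows that

$$
\kappa D_q^2-C(l+\ln N)\le N\ln(E_q/|\mathbf e|^2)\le C(D_q^2+\ln N).
$$

As $l\le CN^{2/5}$, the probability in (12) exceeds $1/2$, and Stirling's formula gives

$$
-2\ln Z_q=\text{const}+N\ln(E_q/|\mathbf e|^2)+l\ln(N/l)+O(l).
$$

Truncating the Chebyshev series of $f$ gives a polynomial $P_*$, of degree $q_*=\lceil C\ln N\rceil$, within $1/N$ of $f$ on a fixed complex neighbourhood. Thus $D_{q_*}\le1$. Comparing the selected degree $\hat q$ with $q_*$, we obtain

$$
\kappa D_{\hat q}^2+\tfrac12\hat l\ln N\le Cl_*\ln N .
$$

Consequently, $P=\hat f-P_*$ has degree at most $C\ln N$, and the sum of its squares on the grid is at most $C(\ln N)^3$.

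By Markov's inequality for polynomials, $|P|$ exceeds half of its maximum on a box of side $\kappa(\ln N)^{-2}$. This box contains at least $\kappa N(\ln N)^{-4}$ grid points. Hence, $\max|P|\le N^{-1/2}(\ln N)^C$ on the real range.

Finally, scale the temperature range to $z\in[-1,1]$. By Bernstein's inequality, the bound at complex $z$ is multiplied by at most $|z+\sqrt{z^2-1}|^{\deg P}$. The base is $1+O(\delta^{1/2})$ within $\delta$ of the interval, and $1+O(\delta)$ away from its ends. ∎

### 5.2. Error propagation

Give the arc zero entropy, and let $\theta(p)$ be the temperature along it. The next proof uses shrinking complex domains, as in the abstract Cauchy–Kovalevskaya theorem [13].

**Lemma 4.** *There is $C$ such that the following holds for all small $\delta$. Let perturbed data be holomorphic in $T$, smooth in $p$, and within $\eta\le e^{-C/\delta}$ of the true data for $|T-\theta(p)|\le\delta$. Then the perturbed problem has a solution near the arc. At $(p_*,T_*)$, its density and heat capacity differ from the true ones by at most $\eta e^{C/\delta}$. If the data depend holomorphically on a parameter, so does the solution.*

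*Proof.* Choose $r=\kappa\delta$ so that $|h_s(p,s)-\theta(p)|\le\delta/4$ for complex $|s|\le3r$. By (3) and Gronwall's inequality, the changes $u_0$ and $u_1$ in the initial values of $h$ and $h_p$ are $O(\eta)$ on this disc. We seek the change of $h$ as

$$
u=u_0+(p-p_0)u_1+\int_{p_0}^p(p-p')\,\phi(p',s)\,dp' .
$$

Here $\phi$ is bounded, continuous, and holomorphic in $|s|<r(p)$, where $r(p)$ decreases linearly from $2r$ at $p_0$ to $r$ at $p_*$. Let $\|\cdot\|$ be the supremum on this disc. Cauchy's estimate gives

$$
|\phi_s(p',s)|\le\frac{C\|\phi(p')\|}{\delta\,(p-p')}\qquad\text{for }|s|<r(p),\ p'<p. \tag{13}
$$

The factor $p-p'$ in the integral cancels the singularity. Hence,

$$
\|u_p(p)\|+\|u_s(p)\|\le\frac C\delta\Big(\eta+\int_{p_0}^p\|\phi(p')\|\,dp'\Big).
$$

The same estimate, without $\eta$, holds for differences.

The equation to be solved is

$$
\phi=\hat F(p,h_p+u_p,h_s+u_s)-F(p,h_p,h_s),
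$$

where $\hat F$ contains the perturbed speed of sound. As long as $|u_p|+|u_s|\le\delta/4$, the function $\hat F$ has a bounded Lipschitz constant and differs from $F$ by $O(\eta)$. Use the norm $\sup_p e^{-C'(p-p_0)/\delta}\|\phi(p)\|$, with $C'$ large. The right-hand side is then a contraction of a ball of radius $O(\eta/\delta)$. The smallness of $\eta$ ensures that $|u_p|+|u_s|\le\delta/4$ throughout this ball.

The iterates converge uniformly, so they preserve both reality and holomorphic dependence. For $|s|\le r/2$, the limit satisfies $|u_p|+|u_s|+|u_{ss}|\le\eta e^{O(1/\delta)}$. Since $h_{ss}>0$, Rouché's theorem shows that the perturbed temperature at $p_*$ equals $T_*$ at an entropy of size at most $\eta e^{O(1/\delta)}$. The conclusion follows from $\rho=1/h_p$ and $c=h_s/h_{ss}$. ∎

Part (i) of theorem 3 follows by inserting (11) into lemma 4. For a general arc, the exponent is $C(\delta^{1/2}\ln N+1/\delta)$, and we take $\delta=(\ln N)^{-2/3}$. For an inner arc, it is $C(\delta\ln N+1/\delta)$, and we take $\delta=(\ln N)^{-1/2}$.

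### 5.3. Limits of accuracy

To prove part (ii), we label each isentrope by $t$, its initial temperature minus $T_0$. We keep $w$ and $c_0$ fixed and add $\omega f(t)$ to $1/\rho_0$, where $f$ is entire. The derivative $u$ of $h$ with respect to $\omega$, at $\omega=0$, solves

$$
u_{pp}=au_t+bu_p,\qquad u(p_0,t)=0,\qquad u_p(p_0,t)=f(t), \tag{14}
$$

where $a=F_T\,dt/ds$ and $b=F_v$. Reversing $t$ if necessary, we have $a>0$ on the arc.

The Gibbs energy $h-Ts$, at fixed $p$ and $T$, has the same first variation $u$. Therefore, the first variation of $c(p_*,T_*)$ is $\mathcal Lf=-T_*\partial_T^2u$, the derivatives being taken at fixed pressure. By lemma 4,

$$
|\mathcal Lf|\le e^{C/\delta}\max_{|t|\le\delta}|f|
$$

for every small $\delta$. Taking $\delta$ proportional to $1/(k+1)$, we find that $\lambda_k=\mathcal L(t^k)$ satisfies

$$
|\lambda_k|\le C^{k+1}/k! . \tag{15}
$$

*Response to exponentials.* Take $f=e^{\mu^2t}$, with $\mu\to+\infty$. On a small fixed disc in $t$, we have $\operatorname{Re}\sqrt a\ge\kappa$. Define $\psi$ and $\alpha$ by

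$$
\psi=\int_{p_0}^p\sqrt a\,dp',\qquad 2\psi_p\alpha_p=(a\psi_t+b\psi_p-\psi_{pp})\,\alpha,\qquad \alpha(p_0,t)=1 .
$$

The substitution $u=e^{\mu^2t+\mu\psi}\alpha V$ turns (14) into

$$
V_{pp}+(2\mu\sqrt a+b_1)V_p=aV_t+b_2V,\qquad V(p_0,t)=0,\qquad V_p(p_0,t)=1,
$$

where $b_1$ and $b_2$ are bounded, holomorphic in $t$, and independent of $\mu$. Equivalently,

$$
V=\mathcal K(p,p_0)+\int_{p_0}^p\mathcal K(p,p')\,(aV_t+b_2V)\,dp',
$$

where

$$
\mathcal K(p,p')=\int_{p'}^p\exp\Big[-\int_{p'}^{p''}(2\mu\sqrt a+b_1)\Big]dp'' .
$$

We have $|\mathcal K|\le C\min(p-p',1/\mu)$. By the estimate (13), on shrinking discs of fixed size, the integral operator has norm $O(\mu^{-1}\ln\mu)$. Hence, $V=\mathcal K(p,p_0)+O(\mu^{-2}\ln\mu)$, and $\mu V(p_*,t)$ converges to $1/(2\sqrt{a(p_0,t)})$ uniformly on a complex disc. Its $t$ derivatives converge too. It follows that

$$
|\mathcal L(e^{\mu^2t})|=\Big|\sum_k\frac{\lambda_k\mu^{2k}}{k!}\Big|\sim C\mu^3e^{\mu\psi(p_*,0)},\qquad \psi(p_*,0)>0 .
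$$

By (15), the terms with $k<\kappa\mu$ or $k>C\mu$ are negligible in this sum, if $\kappa$ is small and $C$ large. One of the remaining terms must exceed one in modulus. Thus, for every large $\mu$,

$$
|\lambda_k|\ge(\kappa/k)^k\quad\text{for some }k\text{ with }\kappa\mu\le k\le C\mu . \tag{16}
$$

*Bounded perturbations.* If $\gamma=1/2$, let $f_\xi(t)=e^{i\xi t}$. If $T_0=T_\pm$, so that $\gamma=2/3$, let $f_\xi(t)=\cos(\xi\sqrt{\pm t})$, with the sign that makes the radicand nonnegative on the measured range. For real $\xi$, these functions are bounded by one on that range, and by $e^{C|\xi|}$ on a fixed complex neighbourhood of it.

The entire function $G(\xi)=\mathcal Lf_\xi$ has Taylor terms $\lambda_k(i\xi)^k/k!$ in the first case and $\pm\lambda_k\xi^{2k}/(2k)!$ in the second. By (15), $|G(\xi)|\le Ce^{C|\xi|^\gamma}$.

By (16) and Cauchy's inequality, the maximum of $|G|$ on $|\xi|=r$ is at least $(\kappa r/k^2)^k$ in the first case and $(\kappa r^2/k^3)^k$ in the second. Taking $\mu$ to be a small multiple of $r^\gamma$ gives

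$$
\max_{|\xi|=r}|G(\xi)|\ge e^{\kappa r^\gamma}\qquad\text{for all large }r .
$$

Since $G$ has order less than one, $\ln|G|$ is bounded in each half-plane by the Poisson integral of $\ln^+|G|$ on the real axis [14, chapter 6]. At a point of modulus $r$, the part of the axis outside $[-Br,Br]$ contributes at most $CB^{\gamma-1}r^\gamma$. Choosing $B$ large and renaming $Br$ as $r$, we conclude that

$$
\max_{-r\le\xi\le r}|G(\xi)|\ge e^{\kappa r^\gamma}\qquad\text{for all large }r . \tag{17}
$$

*Two nearby solutions.* Apply (17) with $r=\kappa_1\ln N$. Let $f$ be the real or imaginary part of the maximising $f_\xi$, whichever has the larger response, and set $\omega=\kappa_2N^{-1/2}$.

If $\kappa_1$ is small, $|f|\le N^{1/10}$ on a fixed complex neighbourhood of the measured range. Hence, the perturbed initial density $\rho_0^N$ converges to $\rho_0$ there. By lemma 4, with $\delta$ fixed, the heat capacity is a bounded holomorphic function of the perturbation parameter on the disc of radius $N^{-1/8}$. Its change is therefore

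$$
\omega\,\mathcal Lf+O(N^{-3/4}),
$$

whose modulus is at least $2N^{-1/2}\exp[\kappa(\ln N)^\gamma]$ for large $N$.

On the other hand, the two sets of measurements differ only in $N$ of their means, each by at most $C\kappa_2N^{-1/2}$. If $\kappa_2$ is small, the total variation distance between their Gaussian distributions is at most $1/2$. The two error probabilities of any test between them then add up to at least $1/2$. Apply this to the test that chooses the heat capacity nearer to the estimate. Part (ii) follows. ∎

The bound (10) also holds when the measurements come from the second solution. Indeed, lemma 3 applies uniformly to the functions $\rho_0^N$, and $\rho_0^N-\rho_0$ itself obeys the bounds of that lemma. Thus, on inner arcs and on arcs starting at an end of the isobar, the upper and lower bounds concern the same two solutions and have the same exponent $\gamma$.

## 6. Conclusions

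The speed of sound and one isobar determine the density and heat capacity on every isentrope that issues from the isobar and stays inside the measured range. This holds for all classical solutions, however the speed of sound varies with temperature. It follows from a unique continuation theorem that requires the coefficients only to be real and bounded. Outside this region, smooth solutions need not be unique.

For analytic fluids sampled in Gaussian noise, selecting the degree by the evidence gives an error larger than $N^{-1/2}$ by less than any power of $N$. Neither the noise level nor the domain of analyticity needs to be known. When $w_T\neq0$ along the isentrope, the logarithm of the unavoidable loss has order $(\ln N)^{1/2}$ in the interior and $(\ln N)^{2/3}$ if the isentrope starts at an end of the isobar. Some loss of accuracy at the ends is therefore inherent in the measurements, whatever integration method is used. The best constants in these exponents remain to be found.
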